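# Quantum Entropy and Spectrum Estimation with Samples at Several Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the von Neumann entropy or the spectrum of an unknown $d$-dimensional state $\rho$ to small constant error takes $\Theta(d^2/\log^4 d)$ samples. We ask what changes if the system can be heated, so that samples of $\rho^\beta/\operatorname{tr}(\rho^\beta)$ are also available for some $\beta<1$. No other access to the Hamiltonian is given.

For a fixed finite set of temperatures, the answer depends on their arithmetic. If the values of $\beta$ are rational with least common denominator $a$, both problems have sample complexity $\Theta(d^2/\log^{4a}d)$. If they are algebraic or generic and span a space of dimension $r\ge2$ over $\mathbb Q$, both have sample complexity $d^2\exp(-\Theta(\log^{1-1/r}d))$.

With an adjustable temperature, the two problems separate. Entropy estimation drops to $\widetilde\Theta(d)$ samples, and $\Theta(\log\log d)$ preselected temperatures are necessary and sufficient for a polynomial speedup. Spectrum estimation to error $\varepsilon$ takes $d^{2-\Theta(\varepsilon)}$ samples.

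## 1 Introduction

Given samples of an unknown $d$-dimensional state $\rho$, *entropy estimation* asks for $\mathrm S(\rho)=-\operatorname{tr}(\rho\log\rho)$ within additive error $\varepsilon$. *Spectrum estimation* asks for the sorted eigenvalues within total variation distance $\varepsilon$. For small constant $\varepsilon$, both tasks are now known to take $\Theta(d^2/\log^4d)$ samples. The lower bounds come from the framework of Wang [Wan26], and the matching upper bounds from [CGW26, BST26].

The hard instances in [Wan26] are built from two distributions with the same first $\Theta(\log d)$ integer moments. Their fractional moments differ, but samples of $\rho$ give no direct access to these. Suppose, however, that $\rho\propto e^{-H}$ is a thermal state of an unknown Hamiltonian. Multiplying the temperature by $1/\beta$ produces

$$\rho_\beta=\frac{\rho^\beta}{\operatorname{tr}(\rho^\beta)},$$

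which does involve a fractional power. This suggests a question.

> *How much easier is it to learn the entropy and the spectrum of $\rho$ if we can heat the system?*

To formalize it, let $B\subseteq(0,1]$ contain $1$. A **$B$-sample** is one copy of $\rho_\beta$ for some $\beta\in B$. The algorithm may choose each $\beta$ adaptively and perform arbitrary joint measurements. We prove two master theorems for this model, one for lower bounds and one for upper bounds. They give the following sample complexities for small constant $\varepsilon$.

| Inverse temperatures $B$ | Entropy | Spectrum | Reference |
|---|---|---|---|
| $\{1\}$ | $\Theta(d^2/\log^4d)$ | $\Theta(d^2/\log^4d)$ | [Wan26, CGW26, BST26] |
| Rational, denominator $a$ | $\Theta(d^2/\log^{4a}d)$ | $\Theta(d^2/\log^{4a}d)$ | Theorem 1.1 |
| Diophantine, rank $r\ge2$ | $d^2e^{-\Theta(\log^{1-1/r}d)}$ | $d^2e^{-\Theta(\log^{1-1/r}d)}$ | Theorem 1.1 |
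| $(0,1]$ | $\widetilde\Theta(d)$ | $d^{2-\Theta(\varepsilon)}$ | Theorems 1.2 and 1.3 |

**Roadmap.** Section 1.1 states the results and Section 1.2 outlines the proofs. Sections 3 and 4 contain the master theorems and can be read independently. Section 5 applies them.

### 1.1 Main results

**Fixed temperatures.** The *rank* of a finite set $B$ is the dimension of its span over $\mathbb Q$. Call $B$ *Diophantine* if, for some $C$, every non-zero integer combination $\sum_\beta k_\beta\beta$ has absolute value at least $\exp(-C\max_\beta|k_\beta|)$. Sets of algebraic numbers are Diophantine by Liouville's inequality. Almost every set is Diophantine by the Borel–Cantelli lemma.

**Theorem 1.1.** *Fix a finite $B$ of rank $r$. There is $\varepsilon_B>0$ such that, for every fixed $0<\varepsilon\le\varepsilon_B$, the $B$-sample complexity of both entropy estimation and spectrum estimation is*

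1. *$\Theta(d^2/\log^{4a}d)$ if $r=1$, where $a$ is the least common denominator of $B$;*
2. *$d^2\exp(-\Theta(\log^{1-1/r}d))$ if $r\ge2$ and $B$ is Diophantine.*

*The lower bound in item 2 holds without the Diophantine assumption.*

For example, the ability to double the temperature gives $\Theta(d^2/\log^8d)$. Raising it by exactly one percent gives $\Theta(d^2/\log^{404}d)$, and multiplying it by $\sqrt2$ gives $d^2e^{-\Theta(\sqrt{\log d})}$. The implied constants depend on $B$ and $\varepsilon$.

**Entropy estimation with an adjustable temperature.** By Theorem 1.1, no fixed finite set gives a polynomial speedup. A very slowly growing set gives a quadratic one.

**Theorem 1.2.** *Let $0<\varepsilon\le1/3$.*

1. *Entropy estimation can be done with $\widetilde O(d/\varepsilon^4)$ samples at $O(\log(\log(d)/\varepsilon))$ temperatures that depend only on $d$ and $\varepsilon$. It requires $\Omega(d)$ samples even for $B=(0,1]$.*
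2. *For every $0<\eta<1$ there is $c>0$ such that, for all large $d$ and every $B$ with $|B|\le c\log\log d$, entropy estimation requires $d^{2-\eta}$ $B$-samples. Here $B$ may depend on $d$.*

**Spectrum estimation with an adjustable temperature.** The spectrum also admits a polynomial speedup, but its exponent vanishes with the error.

**Theorem 1.3.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for $B=(0,1]$, every fixed $0<\varepsilon\le\varepsilon_0$ and all large $d$, the $B$-sample complexity of spectrum estimation lies between $d^{2-C\varepsilon}$ and $d^{2-c\varepsilon}$.*

We do not optimize the dependence on $\varepsilon$ in Theorems 1.1 and 1.2, and we make no claims about running time.

### 1.2 Techniques

**Step 1: Encoding joint moments.** We extend the Haar-random moment encoding of [Wan26] to families of commuting states. Two ensembles are then indistinguishable if their spectra agree on the powers $x^\lambda$ for which $\lambda$ is a short sum of elements of $B$. To handle a continuum of temperatures, we write every $\rho^\beta$ as a non-negative combination of one countable family of operators.

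**Step 2: Measuring fractional moments.** Projecting away the large eigenvalues with an approximate projector would destroy the relation $\rho_\beta\propto\rho^\beta$. Instead, we show that $\det(I+z\sigma)$ has an unbiased estimator with relative variance $O(|z|^2/n)$ when $\operatorname{Re}z\ge0$. Applied to mixtures $\sigma$ of the available states, it yields fractional moments of the small eigenvalues, up to unknown normalizing constants.

**Step 3: From moments to the spectrum.** The moments are values of a bounded analytic function on a half-plane. Its values on a set $\mathcal N$ of exponents resolve eigenvalues that are smaller than $1/\sqrt n$ by a factor of about $\exp(2\sum_{\lambda\in\mathcal N}1/\lambda)$. For the multiples of $1/a$ up to $\log d$, this factor is $\log^{2a}d$, which explains the exponent $4a$.

### 1.3 Related work

For $B=\{1\}$, see also the lower bounds in [FOW26] and the subquadratic upper bound in [PSTW26]. Moment matching comes from classical functional estimation [VV11, JVHW15, WY16]. The hybrid argument over Haar-random directions in Section 3 is due to [Wan26].

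Annealing methods for partition functions [SVV09, HK20] use many temperatures, but they observe the energy of each sample. Virtual cooling [CCL+19] accesses integer powers of $\rho$. Overlaps of Gibbs states were proposed in [MSE+22] as a way to compute partition functions. Our upper bound in Theorem 1.2 combines that idea with the overlap estimator of [BOW19] and with approximation of the entropy by a nearby Rényi entropy, as in [HNO08].

Our determinant estimator is a quantum U-statistic [GB10]. Its analysis uses the orthogonality of the minors of a random matrix, as in [BCG22]. The use of Blaschke products in Step 3 is classical in Müntz approximation [New74, BE95].

## 2 Preliminaries

Logarithms are natural, $\mathrm i=\sqrt{-1}$, and asymptotics refer to $d\to\infty$. Algorithms must succeed with probability at least $2/3$. For a signed measure $\omega$, we write $\|\omega\|$ for the total mass of $|\omega|$.

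### 2.1 Relative Earthmover Distance

Following [VV11], for sorted probability vectors $p,q\in\mathbb R^d$ define

$$d_{\rm RE}(p,q)=\sup_{h\ 1\text{-Lipschitz}}\Big|\sum_ip_ih(\log p_i)-\sum_iq_ih(\log q_i)\Big|,$$

where zero entries are omitted.

**Lemma 2.1.** *The entropy difference and the total variation distance between $p$ and $q$ are both at most $d_{\rm RE}(p,q)$.*

*Proof.* For the entropy, take $h(t)=t$. By Kantorovich duality, $\|p-q\|_1$ is the supremum of $\sum_i(f(p_i)-f(q_i))$ over $1$-Lipschitz $f$ with $f(0)=0$. For such $f$, the function $h(t)=e^{-t}f(e^t)$ is $2$-Lipschitz. ∎

### 2.2 Poissonized Samples

For $A\succeq0$, let

$$\mathcal P(A)=e^{-\operatorname{tr}A}\bigoplus_{k\ge0}\frac{A^{\otimes k}}{k!}.$$

This state consists of a $\operatorname{Poisson}(\operatorname{tr}A)$ number of copies of $A/\operatorname{tr}A$. We use two channels that do not depend on $A$.

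- *Merging.* Pooling the registers in random order maps $\bigotimes_j\mathcal P(A_j)$ to $\mathcal P(\sum_jA_j)$.
- *Splitting.* Sending each register to bin $l$ with probability $c_l$ maps $\mathcal P(A)$ to $\bigotimes_l\mathcal P(c_lA)$.

Countable products are allowed when $\sum_j\operatorname{tr}A_j<\infty$, since the total number of registers is then finite.

### 2.3 Interpolation in a Half-Plane

For a finite set $\mathcal N\subset(0,\infty)$ of *nodes*, let

$$\Pi(s)=\prod_{\lambda\in\mathcal N}\frac{s-\lambda}{s+\lambda},\qquad \Gamma=\sum_{\lambda\in\mathcal N}\ \prod_{\lambda'\in\mathcal N\setminus\{\lambda\}}\frac{\lambda+\lambda'}{|\lambda-\lambda'|}.$$

**Lemma 2.2.** *Let $f$ be analytic with $|f|\le H$ on $\operatorname{Re}s>0$, and suppose $|f|\le\eta$ on $\mathcal N$. Then, on this half-plane,*

$$|f(s)|\le H|\Pi(s)|+2\eta\Gamma,\qquad|\Pi(s)|\le\exp\Big(-2\operatorname{Re}s\sum_{\lambda\in\mathcal N}\frac{\lambda}{|s+\lambda|^2}\Big).$$

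*If $\mathcal N\subseteq\frac1a\mathbb Z\cap(0,K]$, then $\Gamma\le e^{4aK}$.*

*Proof.* Let $\Pi_\lambda$ be $\Pi$ with the factor of $\lambda$ removed. The function $f_0=\sum_\lambda f(\lambda)\Pi_\lambda/\Pi_\lambda(\lambda)$ agrees with $f$ on $\mathcal N$ and is bounded by $\eta\Gamma$. The Schwarz lemma gives $|f-f_0|\le(H+\eta\Gamma)|\Pi|$, which proves the first bound. The second follows from $|\frac{s-\lambda}{s+\lambda}|^2=1-4\lambda\operatorname{Re}s/|s+\lambda|^2$. In the last case, with $m=|\mathcal N|$,

$$\Gamma\le\sum_{l=1}^m\frac{(2aK)^{m-1}}{(l-1)!\,(m-l)!}=\frac{(4aK)^{m-1}}{(m-1)!}\le e^{4aK}.\qquad∎$$

## 3 Master Theorem for Lower Bounds

**Definition 3.1 (Haar-random encoding of vectors).** Let $J$ be countable, and let $\nu_0,\nu_1$ be distributions on a bounded set of non-negative vectors in $\ell^1(J)$. Given $b\in\{0,1\}$, draw independent $X^{(1)},\dots,X^{(d)}\sim\nu_b$ and a Haar-random orthonormal basis $|u_1\rangle,\dots,|u_d\rangle$. Set

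$$A_j=\sum_{i=1}^dX^{(i)}_j|u_i\rangle\langle u_i|,\qquad j\in J.$$

We say that $(\nu_0,\nu_1)$ *encodes* $B$ if there are constants $c_{\beta j}\in[0,1]$, independent of $b$, such that every outcome determines a state $\rho$ with

$$\sum_jc_{\beta j}A_j=t_\beta\rho_\beta\quad\text{and}\quad t_\beta\ge d/2\qquad\text{for all }\beta\in B.$$

**Theorem 3.2 (Master theorem for lower bounds).** *Suppose that $(\nu_0,\nu_1)$ encodes $B$, and that each $\nu_b$ has an atom $z^b$ with positive entries and probability at least $w\ge d^{-1/2}$. Let*

$$\psi_b(X)=\Big((X_j-z^b_j)\big/\sqrt{z_j^b}\Big)_{j\in J},$$

*and suppose that $\|\psi_b\|_2\le M<\infty$ on both supports. If $n\to\infty$ is an integer and*

$$\sum_{k\ge1}\Big(\frac{4n}{wd^2}\Big)^k\,\Big\|\int\psi_b^{\otimes k}\,\mathrm d(\nu_1-\nu_0)\Big\|_2^2\le d^{-3}\qquad(b=0,1),\tag{1}$$

*then $n/4$ $B$-samples identify a uniformly random $b$ with probability at most $\frac12+o(1)$.*

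*In particular, if the joint moments of $\nu_0$ and $\nu_1$ agree up to degree $K$, then (1) holds for $n=\lfloor wd^{2-4/K}/(8M^2)\rfloor$.*

*Proof.* Give the algorithm the state $\bigotimes_j\mathcal P(\frac ndA_j)$, and split it into $n$ independent portions $\bigotimes_j\mathcal P(A_j/d)$. When $\beta$ is requested, splitting and merging turn one portion into $\mathcal P(t_\beta\rho_\beta/d)$. This contains a copy of $\rho_\beta$ with probability at least $1-e^{-1/2}>1/3$. If it is empty, use the next portion. With probability $1-o(1)$, this serves $n/4$ adaptive requests. It therefore suffices to show that the two averages of $\bigotimes_j\mathcal P(\frac ndA_j)$ are at trace distance $o(1)$.

Change the law of $X^{(i)}$ from $\nu_0$ to $\nu_1$, one index at a time. At step $i$, at least half of the other vectors have the same law $\nu_b$. Write $z=z^b$ and $\psi=\psi_b$. By the Chernoff bound, at least $w(d-1)/4$ of the other vectors equal $z$, except with probability $e^{-wd/32}$.

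Condition on the other vectors, and on the directions of those that differ from $z$. The orthogonal complement $V$ of these directions has dimension $D\ge wd/4$, and

$$A_j=\big(z_jI_V+(X_j-z_j)|u\rangle\langle u|\big)\oplus A_j'.$$

Here $X=X^{(i)}$, the vector $|u\rangle$ is Haar-random in $V$, and $A'_j$ is fixed. By merging and contractivity, we may discard $A'_j$.

Let $\Delta$ be the difference of the two resulting average states, and let $R=\bigotimes_j\mathcal P(\frac ndz_jI_V)$. The state $R$ is scalar on each block, so Cauchy–Schwarz gives $\|\Delta\|_1^2\le\operatorname{tr}(\Delta^2R^{-1})$. Summing the exponential series shows that

$$\operatorname{tr}\big(\mathcal P(A)\mathcal P(A')\mathcal P(cI)^{-1}\big)=\exp\big(\operatorname{tr}((A-cI)(A'-cI))/c\big).$$

Hence, with $\omega=\nu_1-\nu_0$ and independent Haar-random $|u\rangle,|u'\rangle\in V$,

$$\operatorname{tr}(\Delta^2R^{-1})=\iint\mathbb E\exp\Big(\frac nd\langle\psi(X),\psi(X')\rangle\,|\langle u|u'\rangle|^2\Big)\,\mathrm d\omega(X)\,\mathrm d\omega(X').$$

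Expand the exponential and use $\mathbb E|\langle u|u'\rangle|^{2k}\le k!/D^k$. The result is at most the left side of (1). The $d$ steps together contribute trace distance at most $d(d^{-3/2}+e^{-wd/32})=o(1)$.

For the last claim, the terms of (1) with $k\le K$ vanish. The rest sum to at most $4\sum_{k>K}(d^{-4/K}/2)^k\le d^{-3}$. ∎

## 4 Master Theorem for Upper Bounds

In this section, $C$ denotes universal constants.

### 4.1 Estimating Resolvent Moments

For $A\succeq0$, write $m_l(A)=\operatorname{tr}\big((A(I+A)^{-1})^l\big)$.

**Lemma 4.1.** *Let $t\ge1$, $0<\delta\le1$ and $0<\eta<1/2$. With $O(t^2\delta^{-2}\log(1/\eta))$ samples of a state $\sigma$, one can estimate $m_l(t\sigma)$ within $4^l\delta$, simultaneously for all $l\ge1$, with probability at least $1-\eta$.*

*Proof.* Take the state $\mathcal P(n\sigma)$ with $n=500t^2/\delta^2$. For a matrix $A$, let $E(A)=\bigoplus_k(I+A/n)^{\otimes k}$. Let $Y=\sigma+\sigma^{1/2}Z/\sqrt n$, where $Z$ has independent standard complex Gaussian entries. Then

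$$\operatorname{tr}\big(\mathcal P(n\sigma)E(A)^\dagger E(A')\big)=e^{\operatorname{tr}(\sigma A^\dagger)+\operatorname{tr}(\sigma A')+\operatorname{tr}(\sigma A^\dagger A')/n}=\mathbb E\Big[\overline{e^{\operatorname{tr}(AY)}}\,e^{\operatorname{tr}(A'Y)}\Big].$$

For a polynomial $f$ in the entries of $Y$, replace $Y_{ij}$ by $\partial/\partial A_{ji}$ and apply the result to $E(A)$ at $A=0$. Call this operator $\widehat f$. Differentiating the identity gives

$$\operatorname{tr}\big(\mathcal P(n\sigma)\widehat f^\dagger\widehat f\big)=\mathbb E|f(Y)|^2.\tag{2}$$

Write $\det(I+zY)=\sum_kz^ke_k(Y)$. The operator $\widehat e_k$ is $n^{-k}$ times the sum, over ordered $k$-tuples of distinct registers, of the antisymmetric projector on the tuple. These Hermitian operators are central in the group algebra of the register permutations, so they commute. Measure them all, and substitute the outcomes for $e_k$ to obtain a random polynomial $\widehat D(z)$. Let $D(z)=\det(I+z\sigma)$.

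Put $z=t(1+v)$ with $|v|\le1$, so that $\operatorname{Re}z\ge0$. In an eigenbasis of $\sigma$,

$$\frac{\det(I+zY)}{D(z)}=\sum_{S\subseteq[d]}\det(Z_S)\prod_{i\in S}w_i,\qquad w_i=\frac{z\sqrt{\sigma_i}}{\sqrt n\,(1+z\sigma_i)},\qquad\sum_i|w_i|^2\le\frac{4t^2}n.$$

The principal minors $\det(Z_S)$ are orthogonal and have second moments $|S|!$. Apply (2) to $f(Y)=\det(I+zY)/D(z)-1$. It shows that $R(v)=\widehat D(z)/D(z)-1$ satisfies

$$\mathbb E|R(v)|^2\le\sum_{k\ge1}(4t^2/n)^k\le8t^2/n.$$

Since $R$ is analytic on the closed unit disc, $\sup_{|v|\le1/2}|R|^2$ is at most $4/3$ times the mean of $|R|^2$ on the unit circle. With probability at least $0.9$, we therefore have $|R|\le\delta/2$ and $|\log(1+R)|\le\delta$ on $|v|\le1/2$.

The coefficient of $v^l$ in $\log D(t(1+v))$ is $(-1)^{l-1}m_l(t\sigma)/l$. By Cauchy's estimate, the same coefficient of $\log\widehat D$ gives $m_l(t\sigma)$ within $l2^l\delta\le4^l\delta$. Finally, abort any run that needs more than $20n$ samples, and take coordinatewise medians of $O(\log(1/\eta))$ runs. ∎

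### 4.2 The Estimator

Let $N$ be the largest multiple of $4$ below $c_0\log d$. The estimator has a parameter $M$ with $M\to\infty$ and $M\le e^{N/100}$. Set $T=d/M$. We fix the universal constant $c_0>0$ so small that every bound of the form $C^NT^{-1/2}$ below is at most $e^{-N/8}$.

The estimator also takes a finite list of *probes*. A probe is a multiset $\{\beta_1,\dots,\beta_k\}$ of elements of $B$.

1. For each integer $0\le j\le\log_2T$, apply Lemma 4.1 to $2^{-j}T\rho$ with $\delta=2^{-j/2}$ and $\eta=2^{-j}/20$.
2. For each probe of size $k\ge1$, let $\tau$ range over the averages of $\rho_\beta$ over its non-empty sub-multisets. Let $v$ range over $2k+1$ equally spaced points from $0$ to $T^{-1/(2k)}$. Apply Lemma 4.1 with $\delta=1$ to each operator $T(\rho+v\tau)$.
3. Output any spectrum $q\in\mathbb R^d$ that would make all these estimates, for $l\le N+2$, correct within their stated errors.

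Each operator in Step 2 is a known multiple of a mixture that can be prepared from one $B$-sample. Let $P\ge2$ bound the number of distinct such operators, and use $\eta=1/(10P)$ for each. The total cost is

$$O(T^2P\log P)\quad B\text{-samples}.\tag{3}$$

With probability at least $0.8$, the true spectrum $p$ is admissible in Step 3. We condition on this event. The statistics of $p$ and $q$ then differ by at most twice the stated errors.

### 4.3 Fractional Moments of the Small Eigenvalues

Define the filter

$$\chi(x)=\Pr\Big[\operatorname{Bin}\big(N,\tfrac x{1+x}\big)\le\tfrac N4\Big]=\sum_{l\le N/4}\binom Nl\frac{x^l}{(1+x)^N}.$$

It satisfies

$$1-\chi(x)\le(16x)^{N/4}\quad(x\ge0),\qquad x^{N/4}\chi(x)\le2^{-N}\sum_{l\le N/4}\binom Nl\le e^{-N/8}\quad(x\ge1).\tag{4}$$

With $x_i=Tp_i$, set

$$F_p(s)=\frac1T\sum_{i:\,0<x_i\le1}\chi(x_i)x_i^s,\qquad\kappa^p_\beta=\frac T{\sum_ix_i^\beta}.$$

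The eigenvalues of $T\rho_\beta$ are $\kappa^p_\beta x_i^\beta$. We have $|F_p(s)|\le M$ for $\operatorname{Re}s\ge0$, and $F_p(s)\le1$ for real $s\ge1$. Define the same objects for $q$, and let $F=F_p-F_q$.

Call $(p,q)$ *nondegenerate* if $F_p(1),F_q(1)\ge1/M$. In that case $TF_p(1)\le\sum_ix_i^\beta\le d$ and Hölder's inequality give

$$M^{-1}\le\kappa_\beta^p\le M,\qquad F_p(s)\ge\frac{F_p(1)^s}{F_p(0)^{s-1}}\ge M^{-2s}\quad(s\ge1),\tag{5}$$

and likewise for $q$. We then write $\ell(\beta)=\log(\kappa^p_\beta/\kappa^q_\beta)$ and $G(s)=\log(F_p(s)/F_q(s))$. Note that $\ell(1)=0$.

**Lemma 4.2.** *Let $\{\beta_1,\dots,\beta_k\}$ be a probe or be empty. Let $j\ge0$ be an integer with $j+k\le N/4$ and $\lambda=j+\sum_l\beta_l\ge1$. If $(p,q)$ is nondegenerate, then*

$$\Big|G(\lambda)+\sum_l\ell(\beta_l)\Big|\le3M^{3k+2\lambda}e^{-N/8}.\tag{6}$$

*If also $\sum_l|\ell(\beta_l)|\le1$, then*

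$$|F(\lambda)|\le3M^{3k}e^{-N/8}+2\sum_l|\ell(\beta_l)|.\tag{7}$$

*For $k=0$, (7) holds without nondegeneracy.*

*Proof.* For an expression $f$ in the eigenvalues, write $[f]$ for the value of $\frac1T\sum_{i=1}^df$ at $p$ minus its value at $q$.

Suppose $k\ge1$, fix $\tau$ from Step 2, and let $y_i$ be the eigenvalues of $T\tau$. Then $\sum_iy_i=T$, and $y_i\le M(1+x_i)$ by (5). For $1\le m\le N-k$, let

$$g(v)=[(1+x+vy)^{-m}].$$

Expanding $(1+z)^{-m}=(1-\frac z{1+z})^m$ shows that $|g|\le2\cdot5^m/T$ at the $2k+1$ points of Step 2. On $[0,T^{-1/(2k)}]$, the degree-$2k$ Taylor polynomial of $g$ at $0$ has error at most $2^{m+2k+1}M^{2k}/T$.

By Lagrange interpolation, a polynomial of degree $2k$ that is bounded by $1$ at $0,\frac1{2k},\dots,1$ has coefficients at most $(4e)^{2k}$. The coefficient of $v^k$ in $g$ is $(-1)^k\binom{m+k-1}k[y^k(1+x)^{-m-k}]$. Rescaling $v$ therefore gives

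$$\big|[y^k(1+x)^{-m-k}]\big|\le C^NM^{2k}T^{-1/2}.$$

For $k=0$, this bound is immediate from Step 1.

The function $\chi(x)x^j$ is a linear combination of the powers $(1+x)^{-m'}$ with $k<m'\le N$. The absolute values of its coefficients sum to at most $4^N$. Let $y_{(l)}=\kappa_{\beta_l}x^{\beta_l}$. The polarization identity

$$k!\prod_ly_{(l)}=\sum_{S\subseteq[k]}(-1)^{k-|S|}\Big(\sum_{l\in S}y_{(l)}\Big)^k$$

writes $\prod_ly_{(l)}$ as a combination of the powers $y^k$ above, with absolute coefficient sum at most $(2e)^k$. Thus

$$\Big|\Big[\chi(x)x^\lambda\prod_l\kappa_{\beta_l}\Big]\Big|\le M^{2k}e^{-N/8}.$$

At most $T$ indices have $x_i>1$, and $\lambda\le N/4$. Removing these indices with (4) gives

$$\Big|F_p(\lambda)\prod_l\kappa^p_{\beta_l}-F_q(\lambda)\prod_l\kappa^q_{\beta_l}\Big|\le3M^{2k}e^{-N/8}.$$

Both products are at least $M^{-k-2\lambda}$ by (5), which gives (6). Dividing by $\prod_l\kappa^p_{\beta_l}$ and using $F_q(\lambda)\le1$ gives (7). ∎

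### 4.4 Recovering the Spectrum

**Theorem 4.3 (Master theorem for upper bounds).** *There is a universal $C_1\ge1$ with the following property. Fix $0<\varepsilon<1$, and let*

$$\Xi=C_1/\varepsilon,\qquad\mathcal R=\{s:|\operatorname{Re}s-1|\le\tfrac12,\ |\operatorname{Im}s|\le2\Xi\}.$$

*For large $d$, we have $d_{\rm RE}(p,q)\le\varepsilon$ if $(p,q)$ is degenerate or if*

$$\sup_{s\in\mathcal R}|M^{s-1}F(s)|\le\Xi^{-2}.\tag{8}$$

*Proof.* Let $\mu=\sum_ip_i\delta_{Tp_i}-\sum_iq_i\delta_{Tq_i}$, which has total mass zero. We must bound $\int h(\log x)\,\mathrm d\mu$ for $1$-Lipschitz $h$ with $h(0)=0$. We split the integrand with $\chi$.

*Large eigenvalues.* Let $H(x)=h(\log x)(1-\chi(x))$ and $u=x/(1+x)$. Then

$$|\mathrm d\chi/\mathrm du|=N\Pr[\operatorname{Bin}(N-1,u)=N/4]=O(\sqrt N),\qquad u(1-u)|\log x|\le1.$$

So $H$ is $L$-Lipschitz in $\log x$ with $L=O(\sqrt N)$. By (4), making $H$ constant on $x\le1/32$ changes it uniformly by $o(1)$, and we do so.

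On $(0,T]$, write $H$ as a constant plus $\sum_{0\le j\le\log_2T}H_j$. Here $H_j$ has the same increments as $H$ on $[2^j,2^{j+1}]$ (on $(0,2]$ for $j=0$), is constant to the left of that interval, and vanishes to its right. In the variable $u_j=x/(2^j+x)$, it equals a constant $b_j=O(L)$ for $u_j\le1/33$ and vanishes for $u_j\ge2/3$. Hence

$$H_j=b_j(1-u_j)+u_j(1-u_j)g_j(u_j),$$

where $g_j$ is $O(L)$-bounded and $O(L)$-Lipschitz on $[0,1]$.

By Jackson's theorem, $g_j$ is within $O(L/N)$ of a polynomial of degree $N$. That polynomial is $O(L)$-bounded on $[0,1]$, so its coefficients are at most $C^NL$. Step 1 gives

$$\Big|\int(1-u_j)u_j^{l-1}\,\mathrm d\mu\Big|\le\frac{2\cdot4^l\,2^{-j/2}}{2^{-j}T}\le2\cdot4^lT^{-1/2}\qquad(1\le l\le N+2).$$

Since $\sum_ju_j(1-u_j)\le4$, we obtain $|\int H\,\mathrm d\mu|=O(L/N+Le^{-N/8}\log d)=o(1)$.

*Small eigenvalues.* By (4), the range $x>1$ contributes $o(1)$ to $\int h(\log x)\chi(x)\,\mathrm d\mu$. Also, $|F(1)|\le3e^{-N/8}$ by (7).

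If $(p,q)$ is degenerate, then $F_p(1),F_q(1)\le2/M$. The range $M^{-2}\le x\le1$ then contributes $O(\log(M)/M)$. So does the range $x<M^{-2}$, because each spectrum has only $d=MT$ entries. This settles the degenerate case.

Now assume (8). Let $\zeta$ be the image of $\chi\mathbf 1_{x\le1}\mu$ under $x\mapsto\log(Mx)$, so that

$$\int e^{zt}\,\mathrm d\zeta(t)=M^zF(1+z).$$

Let $g(t)=h(t-\log M)-h(-\log M)$. The remaining integral is $\int g\,\mathrm d\zeta+O(|F(1)|\log M)$, and the second term is $o(1)$.

Fix an even Schwartz probability density $\phi$ whose Fourier transform is supported in $[-1,1]$, and put $\phi_\Xi(t)=\Xi\phi(\Xi t)$. Replacing $\zeta$ by $\zeta*\phi_\Xi$ changes $\int g\,\mathrm d\zeta$ by $O(1/\Xi)$. The Fourier transform of $\zeta*\phi_\Xi$ is supported in $[-\Xi,\Xi]$. By (8) and Cauchy's estimate, it and its first three derivatives are $O(\Xi^{-2})$. Hence

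$$|\zeta*\phi_\Xi(t)|\le\frac{C}{\Xi(1+|t|^3)}.$$

Since $|g(t)|\le|t|$, we conclude that $d_{\rm RE}(p,q)\le C/\Xi+o(1)$. Take $C_1$ large enough. ∎

## 5 Applications

### 5.1 Fixed Temperatures

In this subsection, constants may depend on $B$, and those in the upper bounds may also depend on $\varepsilon$. Let $\Lambda$ be the set of non-empty finite sums of elements of $B$.

**Lemma 5.1 (Fractional moment matching).** *For every integer $K\ge5$ there are distributions $\mu_0,\mu_1$ on $[1,M]$, with $M=O(K^{2a})$ if $r=1$ and $M=\exp(O(K^{r-1}))$ if $r\ge2$, such that:*

1. *each gives probability at least $1/2$ to the point $1$;*
2. *they agree on $\mathbb E X^\lambda$ for all $\lambda\in\Lambda\cap(0,K]$, and their common mean is at most $3/2$;*
3. *they differ by $\Omega(1)$ on both $\mathbb E[X\log X]$ and $\mathbb EX^{1+\mathrm i}$.*

*Proof.* We first find a signed measure $\tau$ on an interval $[1,M_0]$ of the stated size such that

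$$\|\tau\|\le\tfrac12,\qquad\int x^{\lambda-1}\,\mathrm d\tau=1\quad\text{for }\lambda\in\Lambda\cap[5,K].\tag{9}$$

Suppose $r=1$, and let $m=aK$. Let $Q$ be a polynomial of degree at most $m$ with $Q(0)=0$, and let $H$ be its maximum modulus on $[0,4m^2]$. Markov's inequality for polynomials gives $|Q'|\le H/2$, so $|Q|\le H/2$ on $[0,1]$. Hence $|Q(1)|\le\frac12\max_{[1,4m^2]}|Q|$. By the Hahn–Banach and Riesz theorems, a measure of norm at most $1/2$ on $[1,4m^2]$ represents the functional $Q\mapsto Q(1)$. Its image under $t\mapsto t^a$ satisfies (9) with $M_0=(4m^2)^a$.

Suppose $r\ge2$. An element of $\Lambda\cap(0,t]$ has coordinates $O(t)$ in a basis of the group generated by $B$, so there are $O(t^r)$ such elements. For each $L=4,8,16,\dots$ up to $K$, let

$$A_L(v)=\prod_{\lambda\in\Lambda:\ L\le\lambda-1<2L}\big(1-e^{-2(\lambda-1)/L}v\big),$$

and let $n_L=O(L^r)$ be its degree. Let $R_L$ be the Taylor polynomial of $1/A_L$ of degree $2n_L+L$.

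The series $1/A_L$ has non-negative coefficients and is at most $2^{n_L}$ at $v=2$. Its omitted coefficients therefore sum to at most $2^{-n_L-L}$. It follows that the coefficients of $A_LR_L-1$ have absolute sum at most $2^{-L}$. Define $\tau$ by

$$1-\int x^z\,\mathrm d\tau=\prod_L(A_LR_L)(e^{2z/L}).$$

Then (9) holds, and $\log M_0\le\sum_L2(3n_L+L)/L=O(K^{r-1})$.

In both cases, let $\Lambda_0=\{0\}\cup(\Lambda\cap(0,5))$ and

$$W(s)=\Big(1-\int x^{s-1}\,\mathrm d\tau\Big)\prod_{\lambda\in\Lambda_0}(1-e^{s-\lambda}).$$

Then $W(s)=\int x^s\,\mathrm d\omega$ for a signed measure $\omega$ on $[1,e^{|\Lambda_0|}M_0]$. It satisfies $\int x\,\mathrm d|\omega|\le C_0$ with $C_0$ independent of $K$. The function $W$ vanishes at $0$ and on $\Lambda\cap(0,K]$. Its first factor has modulus at least $1/2$ on $\operatorname{Re}s=1$, so $|W'(1)|$ and $|W(1+\mathrm i)|$ are $\Omega(1)$.

The positive and negative parts of $\omega/C_0$ have equal masses and equal first moments, all at most $1/2$. Complete each to a probability distribution by adding mass at $1$. ∎

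*Proof of the lower bounds in Theorem 1.1.* Let $\nu_b$ be the law of $(X^\beta)_{\beta\in B}$ for $X\sim\mu_b$. This pair encodes $B$, has matching joint moments up to degree $K$, and has $w=1/2$ and $\|\psi_b\|_2=O(M)$. By Theorem 3.2, identifying $b$ requires $\Omega(d^{2-4/K}/M^2)$ samples. Taking $K=\lceil\log^{1/r}d\rceil$ gives the claimed bounds.

It remains to check that either estimate identifies $b$. Let $\bar x\in[1,3/2]$ be the common mean. Since $M=d^{o(1)}$, Hoeffding's inequality shows that, with probability $1-o(1)$,

$$\mathrm S(\rho)=\log(d\bar x)-\frac{\mathbb E[X\log X]}{\bar x}+o(1),\qquad\operatorname{tr}(\rho^{1+\mathrm i})=\frac{d^{-\mathrm i}\,\mathbb EX^{1+\mathrm i}}{\bar x^{1+\mathrm i}}+o(1).\tag{10}$$

Both quantities differ by $\Omega(1)$ between $b=0$ and $b=1$. The second is $2\sqrt2$-Lipschitz in the total variation distance between spectra. ∎

For the upper bounds, Lemma 2.1 and Theorem 4.3 reduce the task to verifying (8) for nondegenerate $(p,q)$.

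*Proof of the upper bound in Theorem 1.1(1).* Let $K=\lfloor N/(100a)\rfloor$ and $M=cK^{2a}$ for a small constant $c$. Use all multisets of at most $a$ elements of $B$ as probes. By (3), the cost is $O(d^2/\log^{4a}d)$.

For $\beta\in B$, the number $a\beta$ is both an integer and the sum of a probe. Comparing the two instances of (6) gives $|\ell(\beta)|\le6M^{5a}e^{-N/8}$.

The set $B$ generates the group $\frac1a\mathbb Z/\mathbb Z$ of order $a$. Hence every node of $\mathcal N=\frac1a\mathbb Z\cap[a,K]$ is a non-negative integer plus a sum of at most $a$ elements of $B$. By (7), $|F|\le e^{-N/10}$ on $\mathcal N$. Moreover, $\Gamma\le e^{N/25}$, and for $s\in\mathcal R$,

$$\sum_{\lambda\in\mathcal N}\frac\lambda{|s+\lambda|^2}\ge\sum_{\lambda\in\mathcal N}\Big(\frac1\lambda-\frac{2|s|}{\lambda^2}\Big)\ge a\log K-O(1).$$

Lemma 2.2 with $H=2M$ gives

$$|M^{s-1}F(s)|\le2\big(O(1)\cdot MK^{-2a}\big)^{\operatorname{Re}s}+o(1).$$

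This implies (8) when $c$ is small enough. ∎

For irrational $\beta$, no multiple of $\beta$ is an integer, so we need a different way to control $\ell(\beta)$.

*Proof of the upper bound in Theorem 1.1(2).* Choose $1,\theta_1,\dots,\theta_{r-1}\in B$ linearly independent over $\mathbb Q$. Set

$$K=\lfloor(c_1N)^{1/r}\rfloor,\qquad K'=\lfloor c_2K\rfloor,\qquad M=\exp(c_3K^{r-1}),$$

where the small constants $c_1,c_2,c_3\in(0,1)$ are chosen in this order. The probes are all multisets with at most $K$ copies of each $\theta_l$. Then $P=K^{O(1)}$, and (3) is $d^2\exp(-\Omega(\log^{1-1/r}d))$.

Consider the $K^r$ nodes

$$\mathcal N_K=\Big\{j+\sum_lk_l\theta_l:\ j,k_l\in\mathbb Z,\ K\le j<2K,\ 0\le k_l<K\Big\}\subset[K,K_1],\qquad K_1=(r+1)K.$$

They are $e^{-O(K)}$-separated because $B$ is Diophantine. Each half-open unit interval contains at most $K^{r-1}$ of them. Grouping the factors of $\Gamma$ by the integer part of $|\lambda-\lambda'|$ gives

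$$\Gamma\le K^r\Big(2K_1e^{O(K)}\prod_{m=1}^{K_1}\frac{2K_1}m\Big)^{2K^{r-1}}=e^{O(K^r)}.\tag{11}$$

*The normalizing constants.* For $t\in\{1,\theta_1,\dots,\theta_{r-1}\}$, define

$$H_t(s)=\kappa_t^pF_p(s+t)F_q(s)-\kappa_t^qF_q(s+t)F_p(s).$$

Each of the two terms is bounded by $M^3$ on $\operatorname{Re}s\ge0$. For real $s$, the logarithm of their ratio is $\ell(t)+G(s+t)-G(s)$. Subtracting two instances of (6) therefore gives $|H_t|\le M^{O(K)}e^{-N/8}$ on $\mathcal N_K$.

For $s\in[K,K+1]$, each factor of $\Pi(s)$ has modulus at most $r/(r+2)$. Write this number as $e^{-\gamma}$. If $c_1$ is small, Lemma 2.2 and (11) give $|H_t(s)|\le3M^3e^{-\gamma K^r}$. By (5), both terms of $H_t(s)$ are at least $M^{-O(K)}=e^{-O(c_3K^r)}$. For small $c_3$ it follows that

$$|\ell(t)+G(s+t)-G(s)|\le e^{-\gamma K^r/2}\qquad(K\le s\le K+1).$$

For $t=1$, this says that $G$ is almost periodic, since $\ell(1)=0$. The identity

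$$\int_K^{K+1}\big(G(s+t)-G(s)\big)\,\mathrm ds=\int_K^{K+t}\big(G(s+1)-G(s)\big)\,\mathrm ds$$

now gives $|\ell(\theta_l)|\le2e^{-\gamma K^r/2}$ for every $l$.

*The moments.* By (7), $|F|\le e^{-\gamma K^r/3}$ on $\mathcal N_{K'}$. If $c_2$ is small, (11) shows that these nodes have $\Gamma\le e^{\gamma K^r/6}$. For $s\in\mathcal R$ and large $d$, every node satisfies $|s|\le\lambda$. Lemma 2.2 then gives

$$|M^{s-1}F(s)|\le2M^{3/2}\exp\Big(-\frac{(K')^{r-1}}{4(r+1)}\Big)+2M^{1/2}e^{-\gamma K^r/6}.$$

This is $o(1)$ for small $c_3$, which proves (8). ∎

### 5.2 Entropy Estimation with an Adjustable Temperature

*Proof of Theorem 1.2(1).* Let $\sigma=\rho_\beta$, $\tau=\rho_{\beta'}$ and $f=\operatorname{tr}(\sigma\tau)$. Take $n$ copies of each and measure the average of the $n^2$ swaps between the two groups, as in [BOW19]. The mean is $f$. Only swaps that share a register are correlated, so the variance is at most

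$$\frac1{n^2}+\frac{\operatorname{tr}(\sigma^2\tau)+\operatorname{tr}(\sigma\tau^2)}n\le\frac1{n^2}+\frac{(\|\sigma\|+\|\tau\|)f}n.$$

The two states commute and their eigenvalues are in the same order. Hence $f\ge1/d$ and $f\ge\|\sigma\|\|\tau\|\ge\max\{\|\sigma\|,\|\tau\|\}/d$. The relative variance is thus at most $d^2/n^2+2d/n$. By taking medians, we can estimate

$$L(\beta,\beta')=\log\operatorname{tr}(\rho_\beta\rho_{\beta'})$$

within $\delta\le1$, with failure probability $\eta$, from $O(d\delta^{-2}\log(1/\eta))$ samples.

Let $\Psi(\beta)=\log\operatorname{tr}(\rho^\beta)$. Then $\Psi(1)=0$ and $L(\beta,\beta')=\Psi(\beta+\beta')-\Psi(\beta)-\Psi(\beta')$. For $t=2^{-k}$, this gives

$$\Psi(1-t)=\sum_{j=1}^k2^{j-k-1}L(2^{-j},2^{-j})-L(t,1-t).$$

We have $\Psi'(1)=-\mathrm S(\rho)$. Also, $\beta^2\Psi''(\beta)$ is the variance of $-\log\rho_\beta$ in the state $\rho_\beta$. This non-negative variable exceeds $y$ with probability at most $de^{-y}$, so $\Psi''=O(\log^2d)$ on $[1/2,1]$. Therefore

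$$\Psi(1-t)/t=\mathrm S(\rho)+O(t\log^2d).$$

Choose $t=\Theta(\varepsilon/\log^2d)$ so that the last term is at most $\varepsilon/2$. Estimate each $L$ with $\delta=\varepsilon t/4$ and $\eta=1/(3k+3)$. This uses at most $k+2$ temperatures and $\widetilde O(d/\varepsilon^4)$ samples.

For the lower bound, a state that is maximally mixed on its support has $\rho_\beta=\rho$ for all $\beta$. Distinguishing such states of ranks $\lfloor d/2\rfloor$ and $2\lfloor d/2\rfloor$ requires $\Omega(d)$ samples [CHW07]. Their entropies differ by $\log2>2/3$. ∎

If $B$ depends on $d$, it may contain a point so close to $1$ that matching $\mathbb EX^\beta$ would also match the entropy. We avoid this by letting the two ensembles have different normalizing constants.

**Lemma 5.2 (Moment matching up to normalization).** *Fix an integer $K\ge1$. There is $c>0$ such that the following holds for large $d$ and $|B|\le c\log\log d$. Let $m=\lceil\sqrt{\log d}\rceil$ and $b_k(s)=\binom mke^{sk}/(1+e^s)^m$. There are numbers $\ell_\beta\in[-\frac12,\frac12]$ with $\ell_1=0$, and weights $v_0,\dots,v_m\in[\frac12,2]$, such that $g=\sum_kv_kb_k$ satisfies $g'(1)=1$ and*

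$$g(\beta_1+\dots+\beta_j)=\exp(\ell_{\beta_1}+\dots+\ell_{\beta_j})\qquad(0\le j\le K,\ \ \beta_1,\dots,\beta_j\in B).$$

*Proof.* Let $u(s)=e^s/(1+e^s)$. Choose $\alpha\in(0,1/4]$, depending only on $K$, so that $u^{-1}$ is defined and $\frac1{10\alpha}$-Lipschitz on the real $2\alpha$-neighbourhood of $u([-1,K+1])$.

By Dirichlet's simultaneous approximation theorem, there is a positive integer $Q\le\lceil2K/\alpha\rceil^{|B|}$ such that each $\beta\in B$ is within $\alpha/(2KQ)$ of $\frac1Q\mathbb Z$. For small $c$, we have $Q\le\log^{1/10}d$. Let $\langle t\rangle$ be $t$ minus a nearest multiple of $1/Q$, and set $\ell_\beta=\langle\beta\rangle$. On sums of at most $K$ elements of $B$, the map $\langle\cdot\rangle$ is additive and has modulus at most $\alpha/(2Q)$.

We first build an approximate solution. Let $v^0_0=1$, let $v_k^0=\exp\langle\log\frac k{m-k+1}\rangle$ for $k\ge1$, and let $g_0=\sum_kv^0_kb_k$. Fix an integer $0\le j\le KQ$ and a complex $s$ with $|s-j/Q|\le\alpha/Q$.

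If $|k/m-u(\operatorname{Re}s)|\le\alpha/Q$, then $\log\frac k{m-k+1}=u^{-1}(\frac k{m+1})$ is at distance less than $1/(2Q)$ from $j/Q$. For these $k$,

$$v_k^0=e^{-j/Q}\frac k{m-k+1}.$$

Next, $|1+e^s|\ge(1+e^{\operatorname{Re}s})\cos(\operatorname{Im}s/2)$ implies $|b_k(s)|\le e^{m\alpha^2/Q^2}b_k(\operatorname{Re}s)$. By Hoeffding's inequality, the remaining $k$, which include $k=m$, have $\sum|b_k(s)|\le2e^{-m\alpha^2/Q^2}$. Finally, $\sum_k\frac k{m-k+1}b_k(s)=e^s(1-b_m(s))$. Together these facts give

$$|e^{s-j/Q}-g_0(s)|\le2(m+4)e^{-m\alpha^2/Q^2}\le\exp(-\log^{1/4}d).$$

We now correct the error exactly. View $e^{s-j/Q}-g_0(s)$ as one analytic function $\varrho$ of $u$, on the images of these disjoint discs. Take as nodes the values $u(\lambda)$, where $\lambda$ is a sum of at most $K$ elements of $B$, and count $u(1)$ twice. There are $n_0\le(|B|+1)^K+1$ nodes. Let $\varpi$ be the monic polynomial with these roots. The Hermite interpolant of $\varrho$ is the real polynomial

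$$R(u)=\frac1{2\pi\mathrm i}\oint\frac{\varpi(z)-\varpi(u)}{z-u}\,\frac{\varrho(z)}{\varpi(z)}\,\mathrm dz,$$

where the contour is the image of the boundaries of the discs.

Every node is at distance $\Omega_K(1/Q)$ from the contour. The coefficients of $R$ therefore have absolute sum at most $(O_K(Q))^{n_0+1}\exp(-\log^{1/4}d)=o(1)$. For $l\le m$ we have $u^l=\sum_k\binom kl\binom ml^{-1}b_k$, with coefficients in $[0,1]$. So $g=g_0+R(u(s))$ has weights $v_k=v_k^0+o(1)\in[\frac12,2]$ and satisfies the required equalities. ∎

*Proof of Theorem 1.2(2).* Apply Lemma 5.2 with $K=\lceil5/\eta\rceil$. Let $\nu_0$ be the law of $(e^{\beta Y})_{\beta\in B}$ with $Y\sim\operatorname{Bin}(m,1/2)$. Let $\nu_1$ be the law of $(e^{\beta Y-\ell_\beta})_{\beta\in B}$ with $\Pr[Y=k]=v_kb_k(0)$. This is a probability distribution because $g(0)=1$.

Since $\mathbb E_1e^{sY}=g(s)\,\mathbb E_0e^{sY}$, the joint moments agree up to degree $K$. All coordinates are at least $1/2$, so the pair encodes $B$. The atoms at $Y=0$ give $w=d^{-o(1)}$ and $\|\psi_b\|_2\le d^{o(1)}$. By Theorem 3.2, identifying $b$ requires $d^{2-4/K-o(1)}\ge d^{2-\eta}$ samples.

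In both ensembles, the eigenvalues of $\rho$ are proportional to independent copies of $X=e^Y$. By the first formula in (10), the entropies differ by $\log g(1)-g'(1)/g(1)+o(1)=-1+o(1)$. An estimate within $1/3$ therefore identifies $b$. ∎

### 5.3 Spectrum Estimation with an Adjustable Temperature

*Proof of the upper bound in Theorem 1.3.* Let $K=\lceil4\Xi\rceil$, $a=\lfloor N/(200K)\rfloor$ and $M=e^{a/16}=d^{\Theta(\varepsilon)}$. The probes are all multisets of one or two elements of $\{\frac1a,\frac2a,\dots,1\}$. By (3), the cost is $d^{2-\Omega(\varepsilon)}$.

Assume that $(p,q)$ is nondegenerate. For $1\le k<a$, two instances of (6) with $\lambda=1+\frac{k+1}a$ give

$$\big|\ell(\tfrac{k+1}a)-\ell(\tfrac ka)-\ell(\tfrac1a)\big|\le6M^{10}e^{-N/8}.$$

Since $\ell(1)=0$, it follows that $|\ell(k/a)|\le12aM^{10}e^{-N/8}$ for all $k\le a$. By (7), $|F|\le e^{-N/10}$ on $\mathcal N=\frac1a\mathbb Z\cap(K,2K]$.

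These nodes have $\Gamma\le e^{N/25}$. On $\mathcal R$ we have $|s|\le K$, so $|\Pi(s)|\le e^{-a/8}$. Lemma 2.2 gives

$$|M^{s-1}F(s)|\le2M^{3/2}e^{-a/8}+o(1)=o(1),$$

and Theorem 4.3 applies. ∎

*Proof of the lower bound in Theorem 1.3.* Let $h=11\varepsilon\le1/25$ and $m=\lceil2\log d\rceil$. Under hypothesis $b$, let $Y=0$ with probability $1/2$. Otherwise, let $Y/h$ be $\operatorname{Bin}(m,1/2)$ conditioned on having parity $b$. The two laws of $Y$ agree on all polynomials of degree less than $m$.

Let $\nu_b$ be the law of the vector

$$X_0=1,\qquad X_j=\frac{Y^j}{j!}+2^{-j-1}\quad(j\ge1).$$

This pair encodes the whole interval $(0,1]$, because

$$e^{\beta Y}=\Big(1-\sum_{j\ge1}\beta^j2^{-j-1}\Big)X_0+\sum_{j\ge1}\beta^jX_j.$$

Use the atom at $Y=0$, so that $w=1/2$. The $j$-th coordinate of $\psi$ is $2^{(j+1)/2}Y^j/j!$ for $j\ge1$ and is zero for $j=0$. Bounding the $\ell^2$ norm by the $\ell^1$ norm, and using $2^{(j+1)/2}\le2^j$, we get

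$$\Big\|\int\psi^{\otimes k}\,\mathrm d(\nu_1-\nu_0)\Big\|_2\le\sum_{l\ge m}\frac{(2khm)^l}{l!}\le e^{-m}\sum_{l\ge0}\frac{(2ekhm)^l}{l!}\le d^{-2}e^{6khm}.$$

Thus (1) holds for $n=\lfloor d^2e^{-12hm}/16\rfloor=d^{2-O(\varepsilon)}$.

It remains to separate the spectra. The eigenvalues of $\rho$ are $e^{Y_i}/\sum_{i'}e^{Y_{i'}}$. The two values of $\mathbb Ee^Y\ge1$ differ by $((e^h-1)/2)^m=o(1)$, and $e^Y=O(d^{0.08})$. With high probability, the denominators in the two ensembles therefore agree up to a factor $1+o(1)$.

For $b=0$, every $Y_i/h$ is even. For $b=1$, the indices with odd $Y_i/h$ carry mass at least $1/2-o(1)$. Each of these eigenvalues differs from every eigenvalue of the other ensemble by a factor of at least $e^h-o(1)$. The total variation distance is thus at least

$$\tfrac14(1-e^{-h})-o(1)\ge h/5>2\varepsilon.$$

A spectrum estimate therefore identifies $b$, and Theorem 3.2 completes the proof. ∎

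## References

- [BCG22] C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.
- [BE95] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- [BOW19] C. Bădescu, R. O'Donnell, and J. Wright. Quantum state certification. *STOC*, 2019.
- [BST26] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.
- [CCL+19] J. Cotler et al. Quantum virtual cooling. *Phys. Rev. X*, 2019.
- [CGW26] Z. Chen, M. Gao, and Q. Wang. Optimal von Neumann entropy estimation. arXiv:2608.11151.
- [CHW07] A. M. Childs, A. W. Harrow, and P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. *STACS*, 2007.
- [FOW26] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
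- [GB10] M. Guţă and C. Butucea. Quantum U-statistics. *J. Math. Phys.*, 2010.
- [HK20] D. G. Harris and V. Kolmogorov. Parameter estimation for Gibbs distributions. arXiv:2007.10824.
- [HNO08] N. J. A. Harvey, J. Nelson, and K. Onak. Sketching and streaming entropy via approximation theory. *FOCS*, 2008.
- [JVHW15] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- [MSE+22] K. Matsumoto et al. Calculation of Gibbs partition function with imaginary time evolution on near-term quantum computers. *Jpn. J. Appl. Phys.*, 2022.
- [New74] D. J. Newman. A general Müntz–Jackson theorem. *Amer. J. Math.*, 1974.
- [PSTW26] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.
- [SVV09] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 2009.
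- [VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- [Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
- [WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
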